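# FZOO-A: Allocating Forward Passes by Loss Spread Gives Optimal Zeroth-Order Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order optimizer FZOO of Dang et al. divides a batched finite-difference estimate by the spread of the perturbed losses. Its convergence theorem suggests the classical complexity $O(d\mathcal L\Delta\mathcal V^2/\alpha^4)$ for reaching gradient norm $\alpha$. Here $d$ is the dimension, $\mathcal L$ the smoothness, $\Delta$ the initial gap and $\mathcal V^2$ the gradient variance. We show that FZOO need not converge under the assumptions of that theorem, and that a simple repair improves on the classical bound. The repair, **FZOO-A**, lets the spread also decide how many directions each minibatch receives. If the gradient noise has first moment at most $\mathcal V_1$ and $p$-th moment at most $\mathcal V^p$, with $p\in(1,2]$, then FZOO-A uses

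$$O\!\left(\frac{\mathcal L\Delta}{\alpha^2}\left[d+\frac{d\,\mathcal V_1^2}{\alpha^2}+\Big(\frac{\mathcal V}{\alpha}\Big)^{\frac p{p-1}}\right]\right)$$

forward passes in expectation. The dimension does not multiply the variance or heavy-tail term. For $p<2$ and small $\alpha$, the bound equals the optimal dimension-free complexity of *first-order* methods. In high dimension we prove a matching lower bound for all randomized algorithms. We also prove that every method with a predetermined minibatch schedule pays a factor $d$ on the last term.

## 1 Introduction

Zeroth-order (ZO) optimizers such as MeZO [2] fine-tune language models with forward passes alone, so they need little more memory than inference. Their drawback is speed. The classical guarantee of ZO-SGD [3] costs $d$ times as many oracle calls as that of SGD.

FZOO [1] evaluates $N$ Rademacher perturbations on one minibatch and normalizes the update by the standard deviation of the resulting losses. Its main theorem bounds the average squared gradient by an expression in these random standard deviations. When they are comparable to each other, the bound has the classical order $\sqrt{d/T}$ after $T$ steps. To our knowledge, later work on heavy-tailed noise also multiplies the first-order cost by a factor depending on $d$. **Must the dimension multiply the whole cost of gradient noise?**

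It need not, for three reasons.

(i) **Gradient norms are cheap.** Learning the direction of a minibatch gradient takes about $d$ forward passes. Learning its rough size takes four.

(ii) **Normalization can be compensated.** Dividing by that size underweights minibatches with large gradients. Giving them proportionally more directions restores their weight.

(iii) **Large gradients are rare.** They can dominate the variance, but the expected cost of their extra directions is governed by a first moment.

Our contributions are as follows.

1. We give a convex instance on which FZOO fails to converge for every $N$, perturbation radius and step-size schedule (Proposition 3.2).
2. We introduce **FZOO-A** and prove the bound in the abstract, with no logarithmic factors (Theorem 3.6). In the setting of [1] it needs only $O(1)$ scalars beyond the weights. Up to constants, its bound is never worse than the classical one and can be $d$ times smaller.
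3. We prove that the bound is minimax optimal, and that it cannot be attained without adapting the allocation of forward passes (Theorem 3.8).

The table lists oracle calls divided by $\mathcal L\Delta/\alpha^2$, for $\alpha\lesssim\mathcal V_1\le\mathcal V$.

| Method | Finite variance | $p$-th moment |
|---|---|---|
| First-order, optimal [9, 10, 17] | $\mathcal V^2/\alpha^2$ | $(\mathcal V/\alpha)^{p/(p-1)}$ |
| ZO-SGD [3]; rate suggested by [1] | $d\mathcal V^2/\alpha^2$ | not covered |
| Any predetermined schedule (our lower bound) | $d\mathcal V^2/\alpha^2$ | $d(\mathcal V/\alpha)^{p/(p-1)}$ |
| **FZOO-A (with matching lower bound)** | $(d\mathcal V_1^2+\mathcal V^2)/\alpha^2$ | $d\mathcal V_1^2/\alpha^2+(\mathcal V/\alpha)^{p/(p-1)}$ |

## 2 Related Works

**First-order adaptive methods.** Under a $p$-th moment bound, clipping and normalization attain the optimal order $\alpha^{-(3p-2)/(p-1)}$ [9, 10]. Our treatment of clipping bias follows the usual split into small and large gradients [9]. Normalized SGD can fail without momentum or large batches [11, 12], and Proposition 3.2 is a version of this phenomenon for FZOO.

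**Zeroth-order optimizers.** Ye and Luo [4] analyze standard-deviation normalization with a fixed number of directions. They assume almost surely bounded noise and a relaxed smoothness condition in a matrix norm. Heavy tails are treated by Kornilov et al. [5] for convex problems and by Liu and Luo [6] for nonsmooth nonconvex problems. The closest result is that of El Bakkali et al. [7], who give high-probability guarantees for smooth nonconvex problems with heavy-tailed noise. Variance reduction attains $O(d\alpha^{-3})$ [8], but stores additional vectors and depends on the smoothness of the individual losses.

**Batch-based allocation.** Sampling in proportion to gradient norms replaces a second moment by a squared first moment [13], in the spirit of Neyman allocation. FLOPS [14] distributes forward queries among the examples of a batch to reduce variance. We borrow this principle. What is new, to our knowledge, is that a constant-size pilot suffices to separate $d$ from the heavy-tail term, and that the resulting complexity is optimal.

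**Lower bounds.** Xia and Yuan [15] prove $\Omega(dG^2\min\{\mathcal L\Delta,G^2\}/\alpha^4)$, and extensions to larger gaps, for losses with mean-square Lipschitz constant $G$ and arbitrary sample reuse. We adopt their architecture of a hidden chain, a shared workspace and gates. The chain goes back to Carmon et al. [16]. Smoothed progress indicators and Bernoulli noise come from Arjevani et al. [17]. Our version is linear in each unknown direction until that direction is found, which lets one argument handle both Gaussian and heavy-tailed noise.

## 3 Methods

We recall FZOO (Section 3.1), define the new method (Section 3.2) and describe its implementation (Section 3.3). Sections 3.4 and 3.5 state the theory. All proofs are in the appendices.

### 3.1 Preliminaries

The objective is $L(\theta)=\mathbb E\,L(\theta;\mathcal B)$ on $\mathbb R^d$. Every minibatch loss has an $\mathcal H$-Lipschitz gradient for some finite $\mathcal H$, which may be far larger than the smoothness of $L$. For a perturbation radius $\epsilon>0$, write

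$$D_{\mathcal B}(\theta,v)=\frac{L(\theta+\epsilon v;\mathcal B)-L(\theta;\mathcal B)}{\epsilon}.$$

The letters $c,C$ denote positive absolute constants.

**Definition 3.1 (FZOO [1]).** Draw a minibatch $\mathcal B_t$ and independent Rademacher vectors $u_1,\dots,u_N$. Let $\hat\sigma_t$ be the sample standard deviation of the losses $L(\theta_t+\epsilon u_i;\mathcal B_t)$, and set

$$\theta_{t+1}=\theta_t-\frac{\eta_t}{\hat\sigma_t}\cdot\frac1N\sum_{i=1}^N D_{\mathcal B_t}(\theta_t,u_i)u_i .$$

We skip the step if $\hat\sigma_t=0$.

**Computational cost.** An algorithm has access to i.i.d. minibatches $\mathcal B_1,\mathcal B_2,\dots$. A *forward pass* is a query $(\theta,j)$ that returns $L(\theta;\mathcal B_j)$. We call the algorithm *oblivious* if its sequence of indices $j$ is chosen in advance, possibly at random. Its query points may still be adaptive. MeZO and FZOO are oblivious, as is every method that spends a prescribed number of passes on each minibatch.

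### 3.2 Zeroth-Order Optimization with Allocation

**Algorithm 1 (FZOO-A).** The inputs are $\theta_1$, a step size $\eta$, a radius $\epsilon$, a unit $\mu$ and a threshold $\tau$. For $t=1,\dots,T$:

1. Draw a fresh minibatch $\mathcal B_t$ and three independent pilot directions $v_1,v_2,v_3$, uniform on $[-1,1]^d$. Compute the spread
$$\sigma_t=\mu+\Big(\sum_{j=1}^3D_{\mathcal B_t}(\theta_t,v_j)^2\Big)^{1/2}.$$
2. Set $N_t=\min\{d,\lceil\sigma_t/\mu\rceil\}$ and $\omega_t=\min\{1,\tau/\sigma_t\}$.
3. Put $\theta^0=\theta_t$. For $i=1,\dots,N_t$, draw a fresh Rademacher vector $u_i$ and set
$$\theta^i=\theta^{i-1}-\frac{\eta\,\omega_t}{N_t}D_{\mathcal B_t}(y_i,u_i)\,u_i .$$
Here $y_i=\theta_t$ in *batched mode* and $y_i=\theta^{i-1}$ in *streaming mode*.
4. Set $\theta_{t+1}=\theta^{N_t}$.

Thus

$$\theta_{t+1}=\theta_t-\eta\,\omega_tg_t,\qquad g_t=\frac1{N_t}\sum_{i=1}^{N_t}D_{\mathcal B_t}(y_i,u_i)u_i .$$

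In batched mode, $g_t$ is the FZOO estimator with $N=N_t$.

#### 3.2.1 Motivation of FZOO-A

The proof in [1] takes $\hat\sigma_t$ outside an expectation over the minibatch and the directions, although it depends on both. The convergence claim fails for this reason.

**Proposition 3.2.** For all $d\ge1$ and $\mathcal L,\mathcal V>0$ there are two equally likely convex, nonnegative, $\mathcal L$-smooth minibatch losses, with gradient variance at most $\mathcal V^2$, such that the following holds. For every $N\ge2$, every $\epsilon>0$ and every deterministic schedule $(\eta_t)$, FZOO started at $0$ satisfies

$$\mathbb E\|\nabla L(\theta_t)\|^2\ge\mathcal V^2/32\qquad\text{for all }t.$$

The cause is that FZOO does not notice when one minibatch loss is rescaled. In Algorithm 1, each direction still has a coefficient of order $\eta\mu/\sigma_t$ as long as $\sigma_t\le\min\{d\mu,\tau\}$. But there are now about $\sigma_t/\mu$ directions, so the minibatch gets its correct total weight.

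The pilot directions are continuous because a Rademacher vector can be exactly orthogonal to a large gradient with probability $1/2$.

### 3.3 Implementation of the Forward Passes

Directions are regenerated from a seed and applied in place, as in [2]. A round uses at most $4+2N_t$ forward passes.

Batched mode can run its $N_t$ update evaluations in parallel. It stores $N_t\le d$ scalars, and we show that this number is $O(1)$ on average. Streaming mode applies each direction immediately, so it always stores $O(1)$ scalars besides the weights.

### 3.4 Relation to Importance Sampling

Put $\kappa=0$ in batched mode and $\kappa=\eta\mathcal H\sqrt d$ in streaming mode.

**Proposition 3.3.** Let $0<\alpha\le\mu\le\tau/4$, $\epsilon\le\alpha/(d\mathcal H)$ and $\kappa\le1/4$. Condition on $\theta_t$ and $\mathcal B_t$, and put $s=\|\nabla L(\theta_t;\mathcal B_t)\|$. Then

$$\mathbb E N_t\le3+\frac s\mu,\qquad \mathbb E\|\omega_tg_t\|^2\le32\min\{s^2,6\tau^2\}+80\,d\mu s+8d\alpha^2. \tag{1}$$

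With a constant number of directions, the second moment of the estimator is of order $ds^2$. In (1), both the cost and the term involving $d$ are *linear* in $s$. This is the gain of importance sampling, obtained without knowing any gradient norm in advance.

### 3.5 Convergence Analysis

**Assumption 3.4.** The gradient $\nabla L$ is $\mathcal L$-Lipschitz, and $L(\theta_1)-\inf L\le\Delta$, where $\mathcal L,\Delta>0$.

**Assumption 3.5 (Noise moments).** There are $p\in(1,2]$ and $\mathcal V_1\le\mathcal V$ such that, for every $\theta$, the noise $\xi=\nabla L(\theta;\mathcal B)-\nabla L(\theta)$ satisfies

$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|\le\mathcal V_1,\qquad\mathbb E\|\xi\|^p\le\mathcal V^p .$$

The first-moment bound is no extra restriction, since $\mathcal V_1=\mathcal V$ is always valid. The setting of [1] is $p=2$ and $\mathcal H=\mathcal L$, because its proof applies $\mathcal L$-smoothness to each minibatch loss.

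For a target accuracy $\alpha>0$, define

$$n=\max\{1,\mathcal V/\alpha\}^{\frac p{p-1}},\qquad \mu=\mathcal V_1+\alpha,\qquad \Lambda=\frac{d\mu^2}{\alpha^2}+n .$$

**Theorem 3.6 (Convergence of FZOO-A).** There are absolute constants $c_1,C>0$ with the following property. Under Assumptions 3.4 and 3.5, run Algorithm 1 with

$$\tau=2^{14}\alpha n,\qquad \eta=\frac{c_1}{\mathcal L\Lambda},\qquad \epsilon\le\frac{\alpha}{d\mathcal H},\qquad T=\Big\lceil\frac{\mathcal L\Delta}{\alpha^2}\Lambda\Big\rceil .$$

Use batched mode with arbitrary $\mathcal H$, or streaming mode with $\mathcal H\le\mathcal L\sqrt\Lambda$. Then the expected number of forward passes is at most $CT$, and

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|\le C\alpha .$$

If $p=2$, one may take $\tau=\infty$ instead. In that case also $\frac1T\sum_t\mathbb E\|\nabla L(\theta_t)\|^2\le C\alpha^2$.

To compare with [1], take $p=2$ and a budget $Q\ge1$, and let $\alpha^2$ be the expression in parentheses below. Then $O(Q)$ expected forward passes give

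$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2\le C\left(\sqrt{\frac{\mathcal L\Delta\,(d\mathcal V_1^2+\mathcal V^2)}{Q}}+\frac{d\mathcal L\Delta}{Q}\right).$$

The classical bound has $d\mathcal V^2$ in place of $d\mathcal V_1^2+\mathcal V^2$. If the noise is caused by a fraction $q$ of the minibatches, then $\mathcal V_1^2/\mathcal V^2=O(q)$.

For $p<2$ there is a gain even when $\mathcal V_1=\mathcal V$. Once $\alpha\le\mathcal V d^{-(p-1)/(2-p)}$, we have $\Lambda=O(n)$, and the dimension disappears from the complexity.

**Corollary 3.7 (High probability).** Let $\delta\in(0,1/2)$. In the setting of Theorem 3.6, if restarts from $\theta_1$ are allowed, one can return $\hat\theta$ with $\|\nabla L(\hat\theta)\|\le C\alpha$ with probability at least $1-\delta$. The expected number of forward passes is $O(T+n\log(1/\delta))$.

**Theorem 3.8 (Optimality).** There are absolute $c,C>0$, and $c_p>0$ depending only on $p$, with the following property. Suppose

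$$\alpha\le c\min\{\mathcal V_1,\sqrt{\mathcal L\Delta}\},\qquad d\ge C\,\frac{\mathcal L\Delta}{\alpha^2}\log\frac{n\mathcal L\Delta}{\alpha^2},$$

and let $\mathcal H$ be sufficiently large in terms of these parameters. Consider a randomized algorithm that, on every instance satisfying Assumptions 3.4 and 3.5, returns a point with $\|\nabla L\|\le\alpha$ with probability at least $2/3$.

(a) Its worst-case expected number of forward passes is at least
$$c_p\frac{\mathcal L\Delta}{\alpha^2}\Big(\frac{d\mathcal V_1^2}{\alpha^2}+n\Big).$$

(b) If it is oblivious, this number is at least
$$c_p\frac{\mathcal L\Delta}{\alpha^2}\,d\,n .$$

**Remark 3.9.** Apply Theorem 3.6 at accuracy $\alpha/(3C)$ and return a uniformly random iterate. By Markov's inequality this matches (a), so the minimax complexity in this regime is $\Theta_p(\mathcal L\Delta\Lambda/\alpha^2)$. When $d\mathcal V_1^2/\alpha^2\le n$, part (b) shows that every oblivious method is slower by a factor of order $d$.

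The hard instances have $\mathcal H\gg\mathcal L$. We do not claim optimality on the subclass $\mathcal H=\mathcal L$, where variance reduction with additional vectors can be faster [8].

## 4 Conclusion

The spread of the perturbed losses measures the size of a minibatch gradient at constant cost. Used only as a normalizer, it creates a bias that can prevent convergence. Used also to allocate forward passes, it gives the minimax rate, in which the dimension multiplies only the squared first moment of the noise. Our results are theoretical and the constants are not optimized. The parameter choices use the moment bounds, and a tuning-free version remains open.

## Appendix A. Detailed Convergence Analysis

In Sections A.1 and A.2 we assume the hypotheses of Proposition 3.3 and condition on $\theta_t$ and $\mathcal B_t$. We drop the index $t$ and write $h=\nabla L(\theta;\mathcal B)$ and $s=\|h\|$. For every $y$ and every $v\in[-1,1]^d$, smoothness gives

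$$|D_{\mathcal B}(y,v)-\langle\nabla L(y;\mathcal B),v\rangle|\le\mathcal H\epsilon d/2\le\alpha/2. \tag{2}$$

### A.1 Properties of the random directions

The coordinates of a Rademacher vector $u$ are orthonormal in $L^2$. So for every scalar function $r$, Bessel's inequality and $\|u\|^2=d$ give

$$\|\mathbb E[r(u)u]\|^2\le\mathbb E\,r(u)^2,\qquad \mathbb E\|r(u)u\|^2=d\,\mathbb E\,r(u)^2. \tag{3}$$

Ball's theorem [18] states that every hyperplane section of a cube of unit volume has volume at most $\sqrt2$. Hence, for $v$ uniform on $[-1,1]^d$ and any $h\neq0$,

$$\mathbb P(|\langle h,v\rangle|\le r\|h\|)\le\sqrt2\,r\qquad(r>0). \tag{4}$$

Also $\mathbb E\langle h,v\rangle^2=\|h\|^2/3$.

### A.2 Properties of $g_t$ and $\sigma_t$

**Lemma A.1.** We have

$$\mathbb E\sigma\le s+2\mu,\qquad s^2\,\mathbb E\sigma^{-2}\le6,\qquad s\,\mathbb E\sigma^{-1}\le5/2.$$

For finite $\tau$, the mean weight $\bar\omega=\mathbb E\omega$ satisfies

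$$1-\bar\omega\le\min\Big\{1,\frac{2s}\tau\Big\},\qquad \bar\omega\ge\frac{\tau}{\tau+s+2\mu},\qquad \bar\omega s\le\min\Big\{s,\frac{5\tau}2\Big\}. \tag{5}$$

*Proof.* Let $X=(\sum_{j=1}^3\langle h,v_j\rangle^2)^{1/2}$, so that $\mathbb EX^2=s^2$. By (2) and $\sqrt3\,\alpha/2\le\mu$,

$$X\le\sigma\le X+2\mu .$$

This bounds $\mathbb E\sigma$. The two inverse-moment bounds are trivial if $s=0$. Otherwise (4) and independence give $\mathbb P(X\le rs)\le(\sqrt2r)^3$, so

$$\mathbb E\frac{s^2}{X^2}\le\int_0^\infty\min\{1,(2/x)^{3/2}\}\,dx=6 .$$

Jensen's inequality then gives $s\,\mathbb E\sigma^{-1}\le\sqrt6\le5/2$.

For the first bound in (5), note that $1-\bar\omega\le\mathbb P(\sigma>\tau)\le\mathbb P(X>\tau/2)\le2s/\tau$. The second follows from $\omega\ge\tau/(\tau+\sigma)$ and Jensen's inequality. The third follows from $\omega\le1$ and $\omega\le\tau/\sigma$. ∎

**Lemma A.2.** Condition also on the pilot. In both modes,

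$$\mathbb E\|g\|^2\le\frac{16d}N\Big(s+\frac\alpha2\Big)^2,\qquad \|\mathbb Eg-h\|\le\frac\alpha2+4\kappa\Big(s+\frac\alpha2\Big).$$

*Proof.* Write $D_i=D_{\mathcal B}(y_i,u_i)$ and

$$Z=\max_{k\le N}\Big(\mathbb E\Big\|\frac1N\sum_{i\le k}D_iu_i\Big\|^2\Big)^{1/2}.$$

This is finite because the $u_i$ take finitely many values.

The vector $\nabla L(y_i;\mathcal B)-h$ has $L^2$ norm at most $\kappa Z/\sqrt d$. Indeed, it vanishes in batched mode, and in streaming mode $y_i-\theta$ has $L^2$ norm at most $\eta Z$. Since $u_i$ is independent of $y_i$, (2) yields

$$(\mathbb ED_i^2)^{1/2}\le S:=s+\alpha/2+\kappa Z/\sqrt d .$$

Split $D_iu_i$ into its conditional mean given $u_1,\dots,u_{i-1}$ and a martingale difference. By (3), these have $L^2$ norms at most $S$ and $\sqrt d\,S$. Martingale differences are orthogonal, and $1\le N\le d$, so

$$Z\le\big(1+\sqrt{d/N}\big)S\le2\sqrt{d/N}\,(s+\alpha/2)+2\kappa Z .$$

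As $\kappa\le1/4$, we get $Z\le4\sqrt{d/N}\,(s+\alpha/2)$. This is the first claim.

By (2) and (3), the conditional mean of $D_iu_i$ is within $\alpha/2$ of $\nabla L(y_i;\mathcal B)$. Hence $\|\mathbb Eg-h\|\le\alpha/2+\kappa Z/\sqrt d$, which gives the second claim. ∎

### A.3 Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Let $H$ be the even function with $H(0)=0$ whose derivative is $\mathcal Lx/2$ clipped to $[-\mathcal V/2,\mathcal V/2]$. Put $f_\pm(\theta)=H(\theta^{(1)}\mp\mathcal V/\mathcal L)$, where $\theta^{(1)}$ is the first coordinate.

The two minibatch losses are $2f_+$ and $f_-$, so $L=(2f_++f_-)/2$. Both are convex, nonnegative and $\mathcal L$-smooth. Their gradients have norm at most $\mathcal V$, which bounds the variance.

An FZOO step is unchanged when the minibatch loss is multiplied by a positive constant. The iterates are therefore those obtained from the losses $f_+$ and $f_-$. Since $f_+(-\theta)=f_-(\theta)$ and the directions are symmetric, $\theta_t$ and $-\theta_t$ have the same law.

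Fix $\theta$ and let $a=\partial_1f_+(\theta)$ and $b=\partial_1f_-(\theta)$. Then $\max\{|a|,|b|\}=\mathcal V/2$, and

$$\|\nabla L(\theta)\|^2+\|\nabla L(-\theta)\|^2=\frac{(2a+b)^2+(a+2b)^2}4\ge\frac{a^2+b^2}4\ge\frac{\mathcal V^2}{16}.$$

Take expectations at $\theta=\theta_t$. ∎

*Proof of Proposition 3.3.* The first bound follows from $N\le1+\sigma/\mu$ and Lemma A.1. For the second, use $d/N\le1+d\mu/\sigma$ and $d/N\le d$ in Lemma A.2:

$$\mathbb E\|\omega g\|^2\le\mathbb E\Big[\omega^2\frac dN(32s^2+8\alpha^2)\Big]\le32s^2\,\mathbb E\omega^2+32d\mu s^2\,\mathbb E\sigma^{-1}+8d\alpha^2 .$$

Lemma A.1 gives $s^2\mathbb E\omega^2\le\min\{s^2,6\tau^2\}$ and $s\,\mathbb E\sigma^{-1}\le5/2$. ∎

### A.4 Proof of Theorem 3.6

Take $c_1\le1/8$. The parameter choices imply

$$\mathcal V_1\le\alpha n,\quad \mu\le\frac\tau4,\quad \mathcal V^p\tau^{1-p}\le\alpha,\quad \mathcal V^p\tau^{2-p}\le2^{14}\alpha^2n,\quad \kappa\le c_1\sqrt{\frac d\Lambda}\le\frac{c_1\alpha}\mu. \tag{6}$$

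In particular, the preceding lemmas apply.

Now condition only on $\theta_t$. Write $\nabla L=\nabla L(\theta_t)$, $G=\|\nabla L\|$ and $h=\nabla L+\xi$. Put $\phi=G\min\{G,\tau\}$. Distinguishing the cases $G\le r$ and $G>r$ shows that

$$rG\le r^2+\phi\qquad\text{for }0<r\le\tau. \tag{7}$$

**Step 1: the drift.** We claim that

$$\langle\nabla L,\mathbb E[\bar\omega h]\rangle\ge\phi/100-64\alpha^2. \tag{8}$$

Suppose first that $G\le\tau/16$. By (5), (6) and $s\le2\max\{G,\|\xi\|\}$,

$$\|\mathbb E[(1-\bar\omega)h]\|\le\mathbb E\min\Big\{s,\frac{2s^2}\tau\Big\}\le\frac{8G^2}\tau+\frac{8\,\mathbb E\|\xi\|^p}{\tau^{p-1}}\le\frac G2+8\alpha .$$

So the left side of (8) is at least $G^2/2-8\alpha G\ge G^2/4-64\alpha^2$.

Suppose next that $G>\tau/16$. On the event $\|\xi\|\le G/2$ we have $\langle\nabla L,h\rangle\ge G^2/2$ and $\tau+s+2\mu\le26G$. By (5), $\bar\omega\langle\nabla L,h\rangle\ge\tau G/52$ on this event.

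Its complement has probability at most $2\mathcal V_1/G\le32\mathcal V_1/\tau\le1/512$. There (5) gives $\bar\omega\langle\nabla L,h\rangle\ge-5\tau G/2$. The left side of (8) is thus at least

$$\tau G\Big(\frac{511}{512\cdot52}-\frac5{1024}\Big)\ge\frac{\tau G}{100}.$$

This proves (8).

**Step 2: the estimation bias.** The weight $\omega$ is fixed once the minibatch and pilot are drawn. By Lemma A.2, (5) and (6),

$$\|\mathbb E[\omega(g-h)]\|\le\frac\alpha2+4\kappa\Big(\frac52\min\{G,\tau\}+\mu\Big)\le\alpha+10c_1\min\{G,\tau\}.$$

Inequality (7) with $r=400\alpha$ gives $\alpha G\le400\alpha^2+\phi/400$. Together with (8), this yields

$$\langle\nabla L,\mathbb E[\omega g]\rangle\ge\Big(\frac3{400}-10c_1\Big)\phi-464\alpha^2. \tag{9}$$

**Step 3: the second moment.** Since $s^2\le2G^2+2\|\xi\|^2$,

$$\mathbb E\min\{s^2,6\tau^2\}\le6\phi+6\,\mathbb E\min\{\|\xi\|,\tau\}^2\le6\phi+6\mathcal V^p\tau^{2-p}.$$

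By (7), $\mu\,\mathbb Es\le\mu G+\mu^2\le\phi+2\mu^2$. Insert both bounds into (1), and use (6) and $d\le\Lambda$:

$$\mathbb E\|\omega g\|^2\le C(d\phi+d\mu^2+n\alpha^2)\le C\Lambda(\phi+\alpha^2). \tag{10}$$

This constant $C$ does not depend on $c_1$.

**Step 4: descent.** Smoothness of $L$ gives

$$\mathbb E[L(\theta_{t+1})\mid\theta_t]\le L(\theta_t)-\eta\langle\nabla L,\mathbb E[\omega g]\rangle+\frac{\mathcal L\eta^2}2\mathbb E\|\omega g\|^2 .$$

Since $\mathcal L\eta\Lambda=c_1$, for a small enough absolute $c_1$ inequalities (9) and (10) imply

$$\mathbb E[L(\theta_{t+1})\mid\theta_t]\le L(\theta_t)-\frac{\eta\phi_t}{200}+465\eta\alpha^2 .$$

As $L$ is bounded below, all expectations are finite by induction. Summing over $t$,

$$\frac1T\sum_{t=1}^T\mathbb E\phi_t\le\frac{200\Delta}{\eta T}+C\alpha^2\le C'\alpha^2 .$$

By (7), $G_t\le\alpha+\phi_t/\alpha$. This proves the gradient bound.

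**Step 5: cost.** By (1), $\mathbb EN_t\le4+\mathbb EG_t/\mu$. Since $\mu\ge\alpha$, the gradient bound gives $\sum_t\mathbb EN_t\le CT$. Each round uses at most $4+2N_t$ passes.

**The case $p=2$, $\tau=\infty$.** Here $\omega=1$ and $\phi=G^2$, and the left side of (8) equals $G^2$. Step 2 holds because $\mathbb Es\le G+\mathcal V_1$. Step 3 holds because $\mathbb Es^2\le G^2+\alpha^2n$. Steps 4 and 5 are unchanged and give the squared bound. ∎

### A.5 Proof of Corollary 3.7

We repeat and validate, as in [3]. A run stopped at a uniformly random round gives a point $\theta$ whose gradient norm $G$ is at most $C_2\alpha$ with probability at least $1/2$, for an absolute constant $C_2$.

To test $\theta$, draw one $v$ uniform on $[-1,1]^d$. Let $Y$ be the absolute value of the average of $D_{\mathcal B}(\theta,v)$ over $\lceil n\rceil$ fresh minibatches.

For independent centered real variables and $1\le p\le2$, one has $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ [19]. Applied conditionally on $v$, this shows that the average of the noise terms $\langle\xi,v\rangle$ has $p$-th moment at most $2n^{1-p}\mathcal V^p\le2\alpha^p$. By (2), (4) and Markov's inequality,

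$$G/20-21\alpha\le Y\le3G+21\alpha$$

with probability at least $1-\sqrt2/20-1/27-1/10>3/4$.

After run $j$, take the median of $O(j+\log(1/\delta))$ independent copies of $Y$. It lies in the same interval except with probability $\delta2^{-j}$. Accept the point if the median is at most $(3C_2+21)\alpha$, and restart otherwise.

With probability at least $1-\delta$ all tests are accurate, and then the accepted point has $G=O(\alpha)$. Each run is accepted with probability at least $1/4$, which gives the expected cost. ∎

## Appendix B. Proof of Theorem 3.8

### B.1 The hard functions

Fix the following smooth maps, all with bounded first and second derivatives.

- $\Psi$ is nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\chi(t)=1-\Psi(4t)$.
- $\Phi\ge0$ is nondecreasing, with $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.
- $\rho(x)=r(\|x\|)x/\|x\|$, where $r(t)=t$ on $[0,2]$, $0\le r'\le1$, and $r$ is constant on $[3,\infty)$. Thus $\|\rho\|\le3$, the Jacobian has norm at most $1$, and the second derivative is bounded independently of the dimension.

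Let $m=\lfloor d/2\rfloor$ and $1\le J\le m/2$. Take orthonormal vectors $o_1,\dots,o_J\in\mathbb R^m$ and vectors $a_0,\dots,a_{J-1}\in\mathbb R^m$. For $(z,x)\in\mathbb R^m\times\mathbb R^m$, set

$$w_0=1,\qquad w_j=\langle o_j,R\rho(z/R)\rangle,\qquad y=\rho(x).$$

For $0\le k<J$, set

$$b_k=-\Psi(w_k)\Phi(w_{k+1}),\qquad \lambda_k=\Psi(2w_k)\Big[1-\Psi\Big(\sum_{j>k}\Psi(4w_j)^2\Big)\Big].$$

Each partial derivative of $\sum_kb_k$ with respect to $w$ is bounded. We can therefore choose $R=C\sqrt J$ so that $\|\nabla_z\sum_kb_k\|\le R-1$. With an absolute constant $M\ge100$ to be chosen, define

$$F_0(z)=\frac{\|z\|^2}4+\sum_kb_k,$$

$$F(z,x)=F_0(z)+\frac M2\|x\|^2+\sum_k\Big[\frac M2\lambda_k^2-M\lambda_k\langle a_k,y\rangle-b_k\Psi(\lambda_k)\chi(\langle a_k,y\rangle)\Big].$$

A minibatch supplies random vectors $a_{\mathcal B,k}$ with mean $a_k$. Its loss is

$$F_{\mathcal B}=F-M\sum_k\lambda_k\langle a_{\mathcal B,k}-a_k,y\rangle .$$

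**Lemma B.1.** There are absolute constants $M$ and $0<c_0\le1\le C_0$ with the following property. Call $(a_k)$ *admissible* if $|\|a_k\|^2-1|\le c_0/M$ for all $k$. For admissible $(a_k)$:

1. $\nabla F$ is $C_0$-Lipschitz, and $F(0)-\inf F\le C_0J$.
2. At each point there is an index $k$, depending only on that point, with $\|\nabla F_{\mathcal B}-\nabla F\|\le C_0\|a_{\mathcal B,k}-a_k\|$. Moreover, $\nabla F_{\mathcal B}$ is Lipschitz with constant $C_0(1+\max_k\|a_{\mathcal B,k}-a_k\|)$.
3. If $w_J<1$, then $\|\nabla F\|>c_0$.

*Proof.* If $\lambda_j>0$, then $w_j>1/4$, and so $\lambda_k=0$ for all $k<j$. The open sets $\{\lambda_k>0\}$ are therefore disjoint. Since $\lambda_k\ge0$, its gradient vanishes wherever $\lambda_k$ does.

Let $S=\sum_{j>k}\Psi(4w_j)^2$. As a function of $w$, it has a bounded diagonal Hessian and a gradient of norm $O(\sqrt S)$. Only the region $S\le1$ contributes to $\lambda_k$. Hence $\lambda_k$ has first and second derivatives bounded by an absolute constant. The same holds in the variable $z$, because $z\mapsto w$ has first derivative at most $1$ and second derivative $O(1/R)$.

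The $k$-th bracket in $F$ vanishes outside $\{\lambda_k>0\}$, and it is $O(M)$ together with its first two derivatives. By disjointness, the sum of the brackets obeys the same bounds away from the boundaries of these sets, and hence everywhere by continuity.

As a function of $w$, the sum $\sum_kb_k$ is $O(J)$, has gradient $O(\sqrt J)$, and has a tridiagonal Hessian with bounded entries. Since $R\asymp\sqrt J$, its Hessian in $z$ is $O(1)$. This proves part 1. The same disjointness argument applied to $F_{\mathcal B}-F$ proves part 2.

For part 3 we first show that $\|\nabla F_0\|\ge1/2$. If $\|z\|\ge2R$, this follows from the choice of $R$. Otherwise $w_j=\langle o_j,z\rangle$ near $z$. Let $i\ge1$ be the first index with $w_i<1$. Then $\Psi(w_{i-1})=1$, and $\Psi'\ge0$, $\Phi\ge0$ give

$$\langle o_i,\nabla F_0\rangle\le w_i/2-\Phi'(w_i)\le-1/2 .$$

Now suppose that $\|\nabla F\|\le c_0<1/2$. If all $\lambda_k$ vanish at the point, then $\nabla_zF=\nabla F_0$, a contradiction. So exactly one $\lambda_k$ is positive, and

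$$\nabla_xF=Mx-(M\lambda_k+O(1))\,\nabla\rho(x)^{\!\top}a_k ,$$

where the $O(1)$ term does not depend on $M$. For large $M$ this forces $\|x\|<2$. Hence $y=x$ locally, and $\|x-\lambda_ka_k\|=O(1/M)$.

If $\lambda_k\ge1/2$, then $\langle a_k,x\rangle>1/4$ for large $M$, so $\chi(\langle a_k,y\rangle)$ vanishes locally. If $\lambda_k<1/2$, then $\Psi(\lambda_k)$ vanishes locally. In both cases

$$\nabla_xF=M(x-\lambda_ka_k),\qquad \nabla_zF=\nabla F_0+M(\lambda_k-\langle a_k,x\rangle)\nabla_z\lambda_k .$$

Furthermore,

$$M|\lambda_k-\langle a_k,x\rangle|\le M\big|1-\|a_k\|^2\big|+\|a_k\|\,\|\nabla_xF\|\le3c_0 .$$

So $\|\nabla_zF\|\ge1/2-O(c_0)$. This exceeds $c_0$ when $c_0$ is small, a contradiction. ∎

**Lemma B.2.** Let $k<J$. If $w_j\le1/8$ for all $j>k$ and $\langle a_k,y\rangle\le1/8$, then

$$F_{\mathcal B}(z,x)=K_k-M\Psi(2w_k)\langle a_{\mathcal B,k},y\rangle. \tag{11}$$

Here $K_k$ is a function only of $(z,x)$, of $o_1,\dots,o_k$, and of $(a_j,a_{\mathcal B,j})_{j<k}$.

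*Proof.* For $j>k$ we have $\Psi(4w_j)=0$, and all terms of index $j$ vanish. In particular $\lambda_k=\Psi(2w_k)$. If $b_k\ne0$, then $w_k>1/2$, so $\lambda_k=1$. Since $\chi(\langle a_k,y\rangle)=1$, the two occurrences of $b_k$ in $F$ cancel.

The terms of index below $k$ do not change when $w_{k+1},\dots,w_J$ are replaced by $0$. Define $K_k$ as the sum of these terms after that replacement, plus $\|z\|^2/4+M\|x\|^2/2+M\Psi(2w_k)^2/2$. ∎

### B.2 The cost of each stage

Draw $(o_j)$ as a uniformly random orthonormal frame, and independently draw i.i.d. vectors $a_k\sim\mathcal N(0,I/m)$. We use two noise models. In each, the noise variables are independent over $\mathcal B$ and $k$.

- *Gaussian:* $a_{\mathcal B,k}=a_k+\gamma_{\mathcal B,k}$, with $\gamma_{\mathcal B,k}\sim\mathcal N(0,\nu^2I/m)$.
- *Bernoulli:* $a_{\mathcal B,k}=\zeta_{\mathcal B,k}\,a_k/q$, with $\zeta_{\mathcal B,k}\sim\mathrm{Bernoulli}(q)$.

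Put $c_2=10^{-6}$ and consider three cases.

| Case | Noise | Algorithm | $Q_0$ |
|---|---|---|---|
| I | Gaussian | arbitrary | $c_2m\nu^2$ |
| II | Bernoulli | arbitrary | $c_2/q$ |
| III | Bernoulli | oblivious | $c_2m/q$ |

**Lemma B.3.** Suppose $m\ge CJ\log(2J(1+Q_0))$ for a large absolute $C$. In each case, an algorithm making fewer than $JQ_0/2$ queries outputs a point with $w_J\ge1$ with probability at most $0.03$.

*Proof.* Fix the internal randomness of the algorithm. Treat its output as one more query, and pad the run with dummy queries. In case III, all indices continue to follow the predetermined schedule.

Define a *staged oracle* with a counter $k$, initially $0$. On receiving a query, it increases $k$ repeatedly while $k<J$ and $\langle a_k,y\rangle>1/8$. If $k=J$, it halts. Otherwise it returns the right side of (11).

*The staged and true oracles agree.* Run the algorithm against the staged oracle. The event that query $t$ is answered in stage $k$ is determined by $o_1,\dots,o_k$ and by variables independent of the frame. On that event, so is the query itself.

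Given these variables, each $o_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $m-k\ge m/2$. Since $\|R\rho(z/R)\|\le3R=O(\sqrt J)$, the spherical cap bound gives $\mathbb P(w_j>1/8)\le e^{-cm/J}$.

Take a union bound over $j$ and over all queries up to the output. Except with probability $0.01$, each such query answered in a stage $k$ has $w_j\le1/8$ for all $j>k$. On this event, Lemma B.2 shows that the two oracles agree until stage $J$ is reached. Also, the output has $w_J\le1/8$ unless stage $J$ has been reached by then.

*Stages are rarely short.* Call a stage *short* if it is entered and then left after fewer than $Q_0$ answers. We show that each stage $k$ is short with probability at most $0.01$.

Condition on everything except $a_k$ and the noise variables with second index $k$. This determines whether stage $k$ is entered, and the history until then. Suppose it is entered, and consider the modified run that stays in stage $k$ forever. It agrees with the staged run until that run leaves stage $k$.

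Let $y_1,y_2,\dots$ be the vectors $\rho(x)$ of its queries, starting with the query that entered the stage. Put $j_0=\lfloor Q_0\rfloor$. If the stage is short, then

$$\langle a_k,y_{j+1}\rangle>1/8\quad\text{for some }0\le j\le j_0. \tag{12}$$

By (11), each answer is one linear measurement of some $a_{\mathcal B,k}$, chosen as a function of the earlier answers. Condition on the first $j$ answers, and in the Bernoulli model also on the variables $\zeta_{\mathcal B,k}$. The conditional law of $a_k$ is then Gaussian, with mean $\bar a_j$ and covariance $\Sigma_j\preceq I/m$. The means form a martingale, and

$$\mathbb E\|\bar a_j\|^2=\mathbb E[1-\operatorname{tr}\Sigma_j].$$

We claim that this is at most $c_2$ for $j=j_0$.

- **Case I.** Let $P_i$ be the projection onto the span of the measurement vectors used on minibatch $i$. The ranks of the $P_i$ sum to at most $j_0$, and
$$m\Sigma_{j_0}=\Big(I+\nu^{-2}\sum_iP_i\Big)^{-1}\succeq I-\nu^{-2}\sum_iP_i .$$
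So $1-\operatorname{tr}\Sigma_{j_0}\le j_0/(m\nu^2)\le c_2$.
- **Case II.** The trace stays equal to $1$ until a minibatch with $\zeta_{\mathcal B,k}=1$ is queried. Until then, the indices follow a fixed sequence. So such a query occurs among the first $j_0$ with probability at most $qj_0\le c_2$.
- **Case III.** A query with $\zeta_{\mathcal B,k}=1$ lowers the trace by at most $1/m$, and other queries leave it unchanged. The indices are predetermined, so the expected number of such queries is $qj_0\le c_2m$.

Doob's inequality now gives $\mathbb P(\max_{j\le j_0}\|\bar a_j\|>1/48)\le48^2c_2<0.005$. Outside this event, $\langle\bar a_j,y_{j+1}\rangle\le1/16$ for all $j\le j_0$.

The remainder $\langle a_k-\bar a_j,y_{j+1}\rangle$ is conditionally a centered Gaussian of variance at most $9/m$. It exceeds $1/16$ for some $j\le j_0$ with probability at most $(j_0+1)e^{-m/4608}\le0.005$. So (12) has probability at most $0.01$.

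*Conclusion.* Reaching stage $J$ after fewer than $JQ_0/2$ answers requires more than $J/2$ short stages. By Markov's inequality this has probability at most $0.02$. Adding the earlier $0.01$ proves the lemma. ∎

### B.3 Rescaling

Put $\alpha_0=\alpha/c_0$, $\ell=\mathcal L/C_0$ and $\beta=C_0\alpha_0$. Define

$$L(\theta;\mathcal B)=\frac{\alpha_0^2}\ell F_{\mathcal B}\Big(\frac{\ell\theta}{\alpha_0}\Big),\qquad \theta_1=0,$$

ignoring one coordinate if $d$ is odd. Choose

$$J=\Big\lfloor\frac{\mathcal L\Delta}{\beta^2}\Big\rfloor,\qquad \nu=\frac{\mathcal V_1}\beta,\qquad q=\Big(\frac{4\beta}{\mathcal V}\Big)^{\frac p{p-1}}.$$

The hypothesis on $\alpha$ gives $J\ge1$, $J\asymp\mathcal L\Delta/\alpha^2$ and $4\beta\le\mathcal V_1$. In particular $q\le1$.

In all three cases $Q_0\le mn$. The hypothesis on $d$, with $C$ large enough, therefore implies the condition of Lemma B.3. By chi-square concentration it also makes $(a_k)$ admissible with probability at least $0.99$.

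Fix a frame and an admissible $(a_k)$. By Lemma B.1, Assumption 3.4 holds, and $\|\nabla L\|\le\alpha$ forces $w_J\ge1$. At each point the gradient noise satisfies $\|\xi\|\le\beta\|a_{\mathcal B,k}-a_k\|$ for a single index $k$.

*Bernoulli noise.* We have $\|a_k\|\le2$, $\mathbb E|\zeta/q-1|\le2$ and $\mathbb E|\zeta/q-1|^p\le2q^{1-p}$. Hence

$$\mathbb E\|\xi\|\le4\beta\le\mathcal V_1,\qquad \mathbb E\|\xi\|^p\le(4\beta)^pq^{1-p}=\mathcal V^p .$$

Every minibatch loss is $O(\mathcal L/q)$-smooth.

*Gaussian noise.* Here $\mathbb E\|\xi\|^2\le\beta^2\nu^2=\mathcal V_1^2$, which implies both moment bounds. To obtain a finite $\mathcal H$, condition each $\gamma_{\mathcal B,k}$ on $\|\gamma_{\mathcal B,k}\|\le A$, where $A=10J\nu\sqrt{1+Q_0}$. This keeps the mean zero and does not increase the second moment. Every minibatch loss is then $\mathcal L(1+A)$-smooth.

An algorithm that touches at most $JQ_0$ minibatches can be coupled under the conditioned and unconditioned laws. By Markov's inequality, the two runs differ with probability at most $J^2Q_0\nu^2/A^2\le0.01$.

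Finally, suppose that an algorithm as in the theorem has worst-case expected cost below $JQ_0/20$. Stop it before its query count reaches $JQ_0/2$. By Markov's inequality it still succeeds with probability at least $2/3-1/10$ on every admissible instance. In the experiment of Lemma B.3, it therefore outputs a point with $w_J\ge1$ with probability at least

$$0.99\,(2/3-1/10)-0.01>1/2 .$$

This contradicts Lemma B.3. The worst-case expected cost is thus at least $JQ_0/20$.

We have $m\nu^2\asymp d\mathcal V_1^2/\alpha^2$, and $1/q$ equals $n$ times a constant depending only on $p$. The larger of the bounds from cases I and II gives (a), and case III gives (b). ∎
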